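# Fair k-Submodular Maximization with Many Types: The Optimal Ratio under Weak Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Basu and Pavan gave a $1/3$-approximation for maximizing a monotone $k$-submodular function under a total budget and lower and upper bounds on each type. Without the type bounds, the optimal ratio for unbounded $k$ is $1/2$. We reach this ratio with the bounds in place, provided that no single assignment removes more than a $\delta$ fraction of the marginal gain of an assignment of another type. Many assignments together may still remove all of it. Our local search always returns a fair solution, runs in time polynomial in $n$, $k$ and $1/\epsilon$, and has ratio $1/2-4\sqrt\delta-\epsilon$.

For every fixed $\delta>0$, greedy is no better than $1/3$ on this class, and no algorithm with polynomially many queries beats $1/2$ by a constant. For objectives that extend to submodular set functions, our ratio improves to $1-1/e-4\sqrt\delta-\epsilon$. Both results carry over to the intersection of two arbitrary matroids. The hypothesis can be dropped when the lower bounds are large. We do not settle the case of small bounds combined with strong interactions.

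## 1 Introduction

In $k$-submodular maximization, one selects elements and gives each selected element one of $k$ types. A seed user receives a topic to advertise, or a location receives a kind of sensor. Gains diminish as the solution grows, and an element that has received one type cannot receive another.

**Hardness.** For monotone objectives without constraints, the optimal ratio with polynomially many value queries is $k/(2k-1)$. The algorithm is due to Iwata, Tanigawa and Yoshida [10], and the matching bound to Chen [4]. Thus $1/2$ is the best possible constant when $k$ is part of the input. Ohsaka and Yoshida [14] showed that greedy attains $1/2$ under a total budget, and $1/3$ when each type has its own budget.

**Fairness with many types.** Zhu, Basu and Pavan [18] require each type $i$ to be used between $\ell_i$ and $u_i$ times, and extend the ratio $1/3$ to this setting. We know of no better published ratio for unbounded $k$. With unit bounds, a solution is a bipartite matching between elements and types. Independent rounding of a fractional solution can then overload a constant fraction of the types. The usual analysis of local search for matchings does not apply either, because it evaluates the objective on the union of two solutions, where a $k$-submodular function is undefined.

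This raises the question: *can the ratio $1/2$ be kept under exact fairness, with arbitrarily many types and arbitrarily small bounds?* We answer yes when the diminishing returns between types build up through many small effects. The optimal lower bound in [4] comes from functions of this kind.

### 1.1 Our Contributions

We introduce *$\delta$-weak* objectives (Definition 2). The condition limits the effect of one assignment on another of a different type. It places no restriction on assignments of the same type.

Our main result is the algorithm Fair-Exchange, with ratio $1/2-4\sqrt\delta-\epsilon$ for all $k$ and all fairness bounds (Theorem 1). The algorithm does not need to know $\delta$. If the objective extends to a monotone submodular function on element-type pairs, as in both applications of [18], the constant $1/2$ becomes $1-1/e$. Neither constant can be improved (Section 3.4).

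For arbitrary objectives, Theorem 1 gives ratio $1/2-O(\epsilon)$ once the lower bounds exceed a constant that depends only on $\epsilon$ (Corollary 6).

Finally, we replace the fairness constraint by any two matroids (Theorem 7). In particular, a monotone submodular function with weak interactions can be maximized over two matroids within $1-1/e-O(\sqrt\delta)-\epsilon$.

These results fall short of a ratio of $1/2$ on every instance. That question remains open.

### 1.2 Related Work

For monotone $k$-submodular objectives, ratio $1/2$ is known under a matroid on the selected elements [15]. Ratio $1/2-\epsilon$ is known under a constant number of knapsack constraints [17]; see also [5]. Matsuoka and Ohsaka [12] improve the greedy ratios under bounded curvature. Curvature limits the *total* decrease of a marginal gain, whereas a $\delta$-weak function can have curvature one.

For monotone submodular functions over two matroids, Lee, Sviridenko and Vondrák [11] obtain $1/2-\epsilon$ by local search. Feldman and Ward [7] improve on greedy for many matroids. A recent paper [1] obtains $1-1/e-\epsilon$ for matroid intersections in fixed-parameter time. Fairness bounds for submodular set functions were studied by El Halabi et al. [6].

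Our tools have the following origins. The two potentials are those of Hart and Mas-Colell [9] and of Filmus and Ward [8]. Turning an optimal solution into the algorithm's solution one element at a time is the standard argument for $k$-submodular functions [10, 16], and [17] gives a continuous version. Cutting alternating paths into short exchanges comes from [2, 11]. Our contribution is to show that weak interactions make these potentials compatible with such exchanges, and that under fairness constraints the interactions within a type can be avoided altogether.

**Organization.** Section 2 gives the definitions. Section 3 presents the algorithm, its analysis and its optimality. Section 4 treats two matroids.

## 2 Preliminaries

Let $V$ be a set of $n$ elements. A *pair* is a member $(e,i)$ of $V\times[k]$, with element $e$ and type $i$. An *assignment* is a set of pairs with distinct elements. For an assignment $X$, let $X^{-e}$ be $X$ without its pair on $e$, if there is one. For a pair $a$ whose element is unused by $X$, put
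$$\Delta_a f(X)=f(X+a)-f(X).$$
We write $X_p$ for the random subset that keeps each pair of $X$ independently with probability $p$. For weights $w$ on pairs, $w(X)=\sum_{a\in X}w(a)$.

**Definition 1.** A function $f$ on assignments is *monotone $k$-submodular* if
$$\Delta_a f(X)\ge\Delta_a f(Y)\ge0$$
whenever $X\subseteq Y$ and the element of $a$ is unused by $Y$. We assume $f(\emptyset)=0$. We say that $f$ *has a submodular extension* if it is the restriction of a monotone submodular function on all subsets of $V\times[k]$.

**Problem 1** ([18]). An assignment is *fair* if it has at most $B$ pairs and, for each $i$, between $\ell_i$ and $u_i$ pairs of type $i$. Given a value oracle for a monotone $k$-submodular $f$, find a fair assignment of maximum value. We call this value $\mathrm{OPT}$.

**Remark.** We assume that a fair assignment exists. By lowering $B$ we may assume $B\le\min\{n,\sum_i u_i\}$. A fair assignment is *full* if it has exactly $B$ pairs. By monotonicity, some optimal solution $O$ is full. We also delete the types that no fair assignment uses. Every pair then belongs to a fair assignment, so
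$$\mu:=\max_a f(\{a\})\le\mathrm{OPT}.$$
We assume $\mu>0$, as the problem is trivial otherwise.

The *interaction* of pairs $a,b$ on two distinct elements unused by $X$ is
$$I_{a,b}f(X)=\Delta_a f(X)-\Delta_a f(X+b).$$

**Definition 2.** An instance is *$\delta$-weak* if there are weights $\tau\ge0$ on pairs, with $\tau(S)\le\mathrm{OPT}/2$ for every fair $S$, such that
$$I_{a,b}f(X)\le\delta\big(\Delta_a f(X)+\Delta_b f(X)+\tau(a)+\tau(b)\big)\tag{1}$$
whenever the left side is defined and $a,b$ have different types.

Each of the following conditions on pairs of different types is sufficient.

- Adding $b$ lowers the marginal gain of $a$ by at most a $\delta$ fraction. Take $\tau=0$.
- Every interaction is at most $\delta\,\mathrm{OPT}/B$. Take $\tau\equiv\mathrm{OPT}/(2B)$.

In influence maximization with $k$ topics, the interaction of two seeds is at most the expected number of users that both reach. It therefore suffices that two seeds with different topics share at most $\delta\,\mathrm{OPT}/B$ users in expectation. A sum of one monotone submodular function per type is $0$-weak.

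## 3 A Fair Local Search Algorithm

The search is guided by the potential
$$\Phi(X)=\int_0^1\beta(p)\,\frac{\mathbb E f(X_p)}{p}\,dp.$$
The probability density $\beta$ and an associated constant $\kappa$ are chosen in one of two ways.

- **Setting (a).** For general $f$, take $\beta(p)=1$ and $\kappa=2$.
- **Setting (b).** If $f$ has a submodular extension, take $\beta(p)=e^p/(e-1)$ and $\kappa=e/(e-1)$. The extension itself is never queried.

Each iteration weights the pairs by their marginal gains in $\Phi$ and computes a full fair assignment $M$ of maximum weight. It then moves part of the way from the current solution $S$ to $M$. The available moves form a family $\mathcal E(S,M)$, constructed in Section 3.1.

> **Algorithm 1: Fair-Exchange**
>
> **Input:** $f$, the bounds $B,\ell_i,u_i$, and $\epsilon\in(0,1)$.
> **Output:** A fair assignment.
>
> 1. Put $T=\lceil 11B(1+\ln B)/\epsilon\rceil$ and $\xi=\epsilon/(16B)$. Let $S$ be any full fair assignment.
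> 2. Repeat $T$ times:
>    1. For each pair $a=(e,i)$, estimate $w(a)=\Delta_a\Phi(S^{-e})$ to within $\xi\mu$.
>    2. Find a full fair assignment $M$ of maximum estimated weight.
>    3. For each $(A,R)\in\mathcal E(S,M)$, extend $(S\setminus R)\cup A$ to a full fair assignment and estimate its potential to within $\xi\mu$.
>    4. Replace $S$ by the candidate with the largest estimate, if there is a candidate.
> 3. Return the visited solution with the largest value of $f$.

**Theorem 1.** *Algorithm 1 returns a fair assignment in time polynomial in $n$, $k$ and $1/\epsilon$. On a $\delta$-weak instance, with probability at least $1-\epsilon$, its value is at least*
$$\big(1/\kappa-4\sqrt\delta-\epsilon\big)\mathrm{OPT}.$$
*Here $1/\kappa=1/2$ in setting (a) and $1/\kappa=1-1/e$ in setting (b).*

The proof has three parts. We split the difference between $S$ and $M$ into short exchanges. We show that $M$ is much heavier than $S$ whenever $f(S)$ is small. We then show that the weights nearly predict the change in $\Phi$ under a short exchange.

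### 3.1 Construction of the Exchanges

Let $S$ and $M$ be full fair assignments. Call the pairs in $M\setminus S$ *new* and those in $S\setminus M$ *old*. There are equally many of each. Choose a bijection $\pi$ from new pairs to old pairs that matches as many pairs as possible within each type.

Form a directed graph on the new and old pairs. Each new pair $a$ points to $\pi(a)$. Each old pair points to the new pair on the same element, if one exists. All in-degrees and out-degrees are at most one, so the components are alternating paths and cycles.

We adjust $\pi$ so that no component has two new pairs of the same type or two old pairs of the same type. Suppose that $a,a'$ are distinct new pairs in one component, and that either $a,a'$ or $\pi(a),\pi(a')$ have the same type. Swap their images. This preserves the number of matches within each type. It also splits a cycle in two or cuts a cycle off a path. The number of cycles increases each time, so at most $B$ swaps are needed.

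An *exchange* $(A,R)$ consists of a nonempty run $A$ of consecutive new pairs in one component, together with the set $R$ of old pairs adjacent to $A$ in the graph. Thus $|R|\le|A|+1$. Let $\mathcal E(S,M)$ be the family of all exchanges. It has at most $B^2$ members.

**Lemma 2.** *For every exchange $(A,R)$, the set $(S\setminus R)\cup A$ is an assignment that extends to a full fair assignment. The pairs in $A$ have distinct types, and so do the pairs in $R$.*

*For every integer $r\ge1$, the exchanges with $|A|\le r$ can be given nonnegative coefficients, of sum at most $B$, such that*

1. *the exchanges containing any given new pair have total coefficient exactly $1$;*
2. *the exchanges containing any given old pair have total coefficient at most $1+1/r$.*

*Proof.* The set $R$ contains every pair of $S$ that shares an element with a pair of $A$. Hence $(S\setminus R)\cup A$ is an assignment.

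Let $q_i$ be the number of pairs of type $i$ in $(S\setminus\pi(A))\cup A$. Then $\sum_iq_i=B$. A match within one type changes no count. A match between two types takes one from a type that is more frequent in $S$ and gives one to a type that is more frequent in $M$. All the matches together turn the counts of $S$ into those of $M$. So $q_i$ lies between the counts of type $i$ in $S$ and $M$, and $\ell_i\le q_i\le u_i$.

Since $R\supseteq\pi(A)$, the assignment $(S\setminus R)\cup A$ has at most $q_i$ pairs of type $i$. As $n\ge B$, unused elements can bring each count up to $q_i$. The claim about distinct types follows from the adjustment of $\pi$.

For the coefficients, consider a component whose new pairs are $a_1,\dots,a_m$ in order.

- If it is a cycle and $m\le r$, give coefficient $1$ to the whole cycle.
- If it is a cycle and $m>r$, give coefficient $1/r$ to each of its $m$ runs of length $r$.
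- If it is a path, consider each interval of $r$ consecutive integers that meets $\{1,\dots,m\}$. Add $1/r$ to the coefficient of the run indexed by the intersection.

In each case the coefficients sum to at most $m$, and each new pair has total coefficient $1$. An old pair has total coefficient $1$ in the first case. In the other two cases, $\pi(a_j)$ belongs to $R$ only if the run contains $a_j$ or the next new pair. At most $r+1$ of the runs or intervals do so. $\square$

### 3.2 Properties of $\Phi$ and $w$

Since $\mathbb E f((X+a)_p)-\mathbb E f(X_p)=p\,\mathbb E\Delta_a f(X_p)$, we have
$$\Delta_a\Phi(X)=\int_0^1\beta(p)\,\mathbb E\Delta_a f(X_p)\,dp.\tag{2}$$
Taking one more difference gives
$$I_{a,b}\Phi(X)=\int_0^1\beta(p)\,p\,\mathbb E I_{a,b}f(X_p)\,dp.$$
Thus $\Phi$ is monotone $k$-submodular. Because $p\le1$ and $\beta$ is a density, $\Phi$ inherits (1) from $f$ with the same $\delta$ and $\tau$.

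If $S$ is fair, then $f(S_p)\le\mathrm{OPT}$, and $S_p$ is nonempty with probability at most $\min\{1,pB\}$. As $\beta\le2$,
$$0\le\Phi(S)\le2(1+\ln B)\,\mathrm{OPT}.\tag{3}$$

For the rest of this subsection, fix $S$ and let $w(a)=\Delta_a\Phi(S^{-e})$ for $a=(e,i)$. The next lemma does not use weakness.

**Lemma 3.** *In both settings, $w(S)\le f(S)$ and*
$$w(O)-w(S)\ge\mathrm{OPT}-\kappa f(S).$$

*Proof.* Let $g(p)=\mathbb E f(S_p)$. Then
$$g'(p)=\sum_{s\in S}\mathbb E\Delta_s f((S-s)_p),$$
so $w(S)=\int_0^1\beta g'$ by (2). The function $g'$ is nonincreasing and $\beta$ is nondecreasing. Chebyshev's integral inequality gives $w(S)\le\int_0^1g'=f(S)$, with equality in setting (a).

**Setting (a).** Give each element $e$ an independent uniform time $t_e\in[0,1]$. Start from $O$ and visit the elements in order of time. At $e$, delete the pair of $O$ on $e$ and then insert the pair of $S$ on $e$, whenever these exist. The process ends at $S$, and insertions never decrease $f$.

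When a pair $a\in O$ on $e$ is deleted, the rest of the current assignment contains
$$P_e=\{(v,j)\in S:t_v<t_e\}.$$
The deletion therefore costs at most $\Delta_a f(P_e)$. Given $t_e=p$, the set $P_e$ is distributed as $(S^{-e})_p$. By (2), the expected cost is at most $w(a)$. Hence $\mathrm{OPT}-f(S)\le w(O)$. Subtracting $w(S)=f(S)$ proves the claim.

**Setting (b).** Let $\bar f$ be the extension. Its monotonicity and submodularity give
$$\mathrm{OPT}\le\bar f(O\cup S_p)\le f(S_p)+\sum_{a=(e,i)\in O}\Delta_a f\big((S_p)^{-e}\big).$$
Taking expectations and integrating against $\beta$ yields $\mathrm{OPT}\le\int_0^1\beta g+w(O)$. Also,
$$\int_0^1\beta g+w(S)=\frac1{e-1}\int_0^1\big(e^pg(p)\big)'\,dp=\kappa f(S).$$
Combining these two relations proves the claim. $\square$

**Lemma 4.** *Let the instance be $\delta$-weak, and let $(A,R)$ be an exchange. If $\delta\big(\max\{|A|,|R|\}-1\big)\le\gamma<1/2$, then*
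$$\Phi\big((S\setminus R)\cup A\big)-\Phi(S)\ \ge\ (1-\gamma)w(A)-\gamma\tau(A)-\frac{w(R)+2\gamma\tau(R)}{1-2\gamma}.$$

*Proof.* Put $Z=S\setminus R$. For $a\in A\cup R$, put $d(a)=\Delta_a\Phi(Z)$.

Let $C$ be $A$ or $R$, let $a\in C$, and let $C'\subseteq C-a$. The pairs of $C$ have distinct types. Add the pairs of $C'$ to $Z$ one at a time, and apply (1) for $\Phi$ at each step. The marginal gains in (1) are at most their values at $Z$, so
$$\Delta_a\Phi(Z\cup C')\ge d(a)-\delta\sum_{b\in C'}\big(d(a)+d(b)+\tau(a)+\tau(b)\big).\tag{4}$$

First order $A$, and sum (4) over $a\in A$ with $C'$ the set of predecessors of $a$. Each two-element subset of $A$ appears once. Hence
$$\Phi(Z\cup A)-\Phi(Z)\ge(1-\gamma)d(A)-\gamma\tau(A).$$
For $a=(e,i)\in A$ we have $Z\subseteq S^{-e}$, so $d(A)\ge w(A)$.

Next sum (4) over $a\in R$ with $C'=R-a$. The left sides add up to $w(R)$, and each two-element subset of $R$ appears twice. Hence
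$$w(R)\ge(1-2\gamma)d(R)-2\gamma\tau(R).$$
By diminishing returns,
$$\Phi(S)-\Phi(Z)\le d(R)\le\frac{w(R)+2\gamma\tau(R)}{1-2\gamma}.$$
Subtracting this from the bound for $A$ proves the lemma. $\square$

### 3.3 Proof of Theorem 1

**Fairness and running time.** Every visited solution is fair by Lemma 2. Finding $M$ is a minimum-cost flow problem with lower and upper capacities.

By (2), $\Delta_a\Phi(X)$ is the mean of a random variable in $[0,\mu]$ that can be sampled with two queries. A value $\Phi(X)$ is a sum of at most $B$ such marginals. By Hoeffding's inequality and a union bound, $O\big((B/\xi)^2\log(2nk/\epsilon)\big)$ samples per marginal make all estimates accurate with probability at least $1-\epsilon$. The running time is therefore polynomial. From now on, assume that all estimates are accurate.

**Parameters.** We may assume $\delta>0$. The algorithm does not depend on $\delta$, so the case $\delta=0$ follows by taking a limit. Put $\sigma=\sqrt\delta$. In both settings $\kappa\ge3/2$, so the theorem is trivial unless $\sigma<1/6$. Define
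$$r=\Big\lceil\frac1{3\sigma}\Big\rceil,\qquad\gamma=r\sigma^2,\qquad\lambda=\frac{1+1/r}{1-2\gamma}.$$
Then
$$\gamma\le\frac\sigma3+\sigma^2\le\frac\sigma2\le\frac1{12},\qquad\lambda-1=\frac{1/r+2\gamma}{1-2\gamma}\le4.8\sigma\le0.8.\tag{5}$$

**Progress in one iteration.** Suppose that the current solution satisfies
$$f(S)<(1/\kappa-4\sigma-\epsilon)\,\mathrm{OPT}.\tag{6}$$
Put $W=w(M\setminus S)$ and $U=w(S\setminus M)$. The choice of $M$ gives
$$w(M)\ge w(O)-2B\xi\mu\ge w(O)-\tfrac\epsilon8\mathrm{OPT}.$$
By Lemma 3 and (6),
$$U\le\tfrac23\mathrm{OPT},\qquad W-U\ge\Big(\kappa(4\sigma+\epsilon)-\tfrac\epsilon8\Big)\mathrm{OPT}\ge\Big(6\sigma+\tfrac{11}8\epsilon\Big)\mathrm{OPT}.\tag{7}$$

Take the coefficients of Lemma 2 for this $r$. Let $G$ be the sum of the gains $\Phi((S\setminus R)\cup A)-\Phi(S)$, weighted by these coefficients. Lemma 4 applies to each term, because $|A|,|R|\le r+1$. Using $\tau(M),\tau(S)\le\mathrm{OPT}/2$, we obtain
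$$
\begin{aligned}
G&\ge(1-\gamma)W-\tfrac\gamma2\mathrm{OPT}-\lambda\,(U+\gamma\,\mathrm{OPT})\\
&=(1-\gamma)(W-U)-(\lambda-1+\gamma)U-\big(\lambda+\tfrac12\big)\gamma\,\mathrm{OPT}\\
&\ge\Big[\tfrac{11}{12}\big(6\sigma+\tfrac{11}8\epsilon\big)-\tfrac23\cdot5.3\sigma-1.15\sigma\Big]\mathrm{OPT}&&\text{by (5) and (7)}\\
&\ge\epsilon\,\mathrm{OPT}.
\end{aligned}
$$

The coefficients sum to at most $B$. With Section 4 in mind, we use only the weaker bound $3B$. Some exchange therefore raises $\Phi$ by at least $\epsilon\,\mathrm{OPT}/(3B)$. Extending the result to a full assignment does not lower $\Phi$. Selecting a candidate by its estimate loses at most $2\xi\mu$. So the iteration raises $\Phi$ by at least
$$\Big(\frac13-\frac18\Big)\frac{\epsilon\,\mathrm{OPT}}B>\frac{\epsilon\,\mathrm{OPT}}{5B}.$$

If (6) held in all $T$ iterations, the total increase would exceed $2(1+\ln B)\mathrm{OPT}$, contradicting (3). Hence some visited solution violates (6), and the output is at least as good. $\square$

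### 3.4 Optimality and Comparison with Greedy

**Proposition 5.** *Fix $\delta,\epsilon>0$. No algorithm with polynomially many value queries has expected ratio $1/2+\epsilon$ on all $\delta$-weak instances, even if $\ell_i=0$ and $u_i=1$ for every type.*

*Proof.* Choose $k_0$ with $k_0/(2k_0-1)<1/2+\epsilon/2$. Chen [4, Section 2] constructs a continuously differentiable function $H$ on $\{(x,y)\ge0:x+y\le1\}$, independent of $n$, with the following property. For $z\in[k_0]^V$, let $f_z(X)=H(c/n,d/n)$, where $c$ pairs of $X$ agree with $z$ and $d$ do not. Each $f_z$ is monotone $k_0$-submodular with maximum $1$. Achieving ratio $k_0/(2k_0-1)+\epsilon/2$ on all of them requires $2^{\Omega(n)}$ queries.

Replace each type by $n$ identical copies, each with upper bound $1$, and set $B=n$. The optimum is unchanged, and queries and solutions translate back to the original instance. By uniform continuity of $\nabla H$, all interactions are uniformly $o(1/n)=o(\mathrm{OPT}/B)$. The instance is therefore $\delta$-weak for large $n$. $\square$

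In setting (b), the constant $1-1/e$ is optimal already for $\delta=0$. That case contains submodular welfare, where any larger constant requires exponentially many value queries [13].

Greedy does not benefit from weakness. For $j\in[N]$, take elements $x_j,y_j,z_j$ and types $a_j,b_j,c_j$, with lower bounds $0$, upper bounds $1$ and $B=3N$. Put $\theta=N^{-1/2}$. Let $h(0)=0$, and let the slope of $h$ equal $1+\theta$ on $[0,N]$, fall linearly to $0$ on $[N,(1+\theta)N]$, and stay $0$ afterwards. Define $f=h(s)+t$, where $s$ counts the selected pairs of the forms $(x_j,a_j)$ and $(z_j,c_j)$, and $t$ counts those of the forms $(x_j,b_j)$ and $(y_j,a_j)$.

Then $\mathrm{OPT}\ge3N$ and the instance is $O(N^{-1/2})$-weak. With unfavorable tie-breaking, greedy first selects all pairs $(x_j,a_j)$. This blocks every pair counted by $t$, so its final value is at most $(1+\theta)^2N$.

### 3.5 Arbitrary Objectives with Large Bounds

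When the lower bounds are large, we can create weak interactions by splitting each element into copies. We then round by a standard sample-and-discard step, as in contention resolution [3].

**Corollary 6.** *Let $0<\epsilon\le1/2$, and suppose that $\ell_i\ge4/\epsilon^3$ for all $i$. For every monotone $k$-submodular $f$, a fair assignment of expected value at least $(1/2-O(\epsilon))\mathrm{OPT}$ can be found in time polynomial in $n$, $k$ and $1/\epsilon$.*

*Proof.* Let $m=\lceil\epsilon^{-3}\rceil$. Form an instance on $V\times[m]$ with bounds $mB$, $m\ell_i$ and $mu_i$. For an assignment $X$ of this instance, define a random assignment $Y$ on $V$ as follows. Independently, each $e\in V$ stays unused with probability $\epsilon$. Otherwise it picks one of its $m$ copies uniformly and takes that copy's type in $X$, if it has one.

The function $f'(X)=\mathbb E f(Y)$ is monotone $k$-submodular. Copying $O$ gives a fair solution of value $\mathbb E f(O_{1-\epsilon})\ge(1-\epsilon)\mathrm{OPT}$.

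Pairs on two copies of the same element do not interact. Let $a$ be a pair of type $i$ on a copy of $e$, and let $b$ be a pair on a copy of $e'\ne e$. Put $c=(1-\epsilon)/m$ and $D=\mathbb E\Delta_{(e,i)}f\big((Y^{-e})^{-e'}\big)$. Then $I_{a,b}f'(X)\le c^2D$. Since $e'$ stays unused with probability at least $\epsilon$, we also have $\Delta_a f'(X)\ge c\epsilon D$. As $c/\epsilon\le\epsilon^2$, the new instance is $\epsilon^2$-weak.

Run Algorithm 1 on it. All required estimates, including those for the final comparison of values, can be obtained by also sampling $Y$. We get a full fair $X$ with $\mathbb E f'(X)\ge(1/2-O(\epsilon))\mathrm{OPT}$.

Fix $X$, and let $mL_i$ be its number of pairs of type $i$. Then $\ell_i\le L_i\le u_i$ and $\sum_iL_i=B$. Round each $L_i$ up or down to an integer $q_i$ so that the sum is preserved. Sample $Y$. Its number $N_i$ of pairs of type $i$ has mean $(1-\epsilon)L_i$ and variance at most $L_i$. Since $q_i-(1-\epsilon)L_i\ge\epsilon L_i/2$, Chebyshev's inequality gives
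$$\Pr[N_i\ge q_i]\le\frac4{\epsilon^2L_i}\le\epsilon.$$

In a fixed order of $V$, keep only the last $q_i$ pairs of each type $i$. The kept set has value at least the sum, over kept pairs, of their marginal gains with respect to the earlier pairs of $Y$. A pair of type $i$ is discarded only if at least $q_i$ later elements receive type $i$. Conditional on that pair and all earlier choices, this has probability at most $\epsilon$. The kept set thus has expected value at least $(1-\epsilon)f'(X)$. Filling each type up to $q_i$ makes it fair. $\square$

## 4 An Algorithm for Two Matroids

Now let the feasible sets be the common independent sets of two matroids on $V\times[k]$, given by independence oracles. Assume that every feasible set is an assignment. For $k=1$, this is monotone submodular maximization over two arbitrary matroids, and setting (b) applies. Discard the pairs that are infeasible on their own, and let $B$ be the largest size of a feasible set.

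**Theorem 7.** *Suppose that (1) holds for all pairs on distinct elements, whatever their types, and that $\tau(S)\le\mathrm{OPT}/2$ for every feasible $S$. In time polynomial in $n$, $k$ and $1/\epsilon$, one can find a feasible set whose value, with probability at least $1-\epsilon$, is at least*
$$\big(1/\kappa-7\sqrt\delta-\epsilon\big)\mathrm{OPT}.$$

We replace Lemma 2 by a decomposition of Chekuri, Vondrák and Zenklusen, which builds on [11].

**Lemma 8** ([2]). *Let $S$ and $M$ be common independent sets of equal size in two matroids, and let $p\ge2$ be an integer. In polynomial time one can find sets $P_j\subseteq S\triangle M$ of size at most $2p$ and coefficients $\rho_j\ge0$ such that each $S\triangle P_j$ is independent in both matroids and*
$$\sum_j\rho_j\mathbf 1_{P_j}=\mathbf 1_{S\setminus M}+(1-1/p)\,\mathbf 1_{M\setminus S}.$$

For sets of different sizes, pad the smaller one with dummy elements that are free in both matroids. Afterwards, delete the dummies and any empty sets $P_j$.

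### 4.1 Proof of Theorem 7

For an integer $r\ge1$, apply Lemma 8 with $p=r+1$. Define the exchange $(A_j,R_j)=(P_j\cap M,\ P_j\cap S)$ and give it coefficient $(1+1/r)\rho_j$. Properties 1 and 2 of Lemma 2 hold. Since each $P_j$ is nonempty, the coefficients sum to at most $|M|+2|S|\le3B$.

Run Algorithm 1 from the empty set with three changes. Compute $M$ by weighted matroid intersection. Use the exchanges above for all $r\le\lceil1/(3\epsilon)\rceil$. Omit the extension to a full assignment.

Inequality (3) and Lemma 3 hold unchanged. The proof of Lemma 4 uses two facts about an exchange: $(S\setminus R)\cup A$ is an assignment, and (1) applies within $A$ and within $R$. The first now follows from feasibility, and the second from the hypothesis.

Put $\sigma=\max\{\sqrt{3\delta},\epsilon\}$, and define $r$, $\gamma$ and $\lambda$ from $\sigma$ as in Section 3.3. The algorithm tries this value of $r$. Its exchanges satisfy
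$$\delta\big(\max\{|A_j|,|R_j|\}-1\big)\le\delta(2r+1)\le3r\delta\le\gamma,$$
so Lemma 4 applies to them. The argument of Section 3.3 now gives ratio
$$1/\kappa-4\sigma-\epsilon\ \ge\ 1/\kappa-7\sqrt\delta-5\epsilon.$$
Running the algorithm with $\epsilon/5$ in place of $\epsilon$ completes the proof. $\square$

## 5 Conclusion

As pairwise interactions between types become weak, the optimal ratio for fair $k$-submodular maximization with unbounded $k$ tends to $1/2$, the same as without constraints. This holds with exact fairness and with bounds as small as one. When all pairwise interactions are weak, monotone submodular maximization over two matroids likewise approaches the single-matroid ratio $1-1/e$.

Weakness enters the proof of Theorem 1 only through Lemma 4, where it ensures that the pairs moved in one exchange are not close substitutes for each other. Whether $1/2-\epsilon$ can be achieved in polynomial time for every objective and all bounds remains open.
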